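# Delay, prescribed switching and the worst-case order of smooth observers for triangular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional observers that read the last $\tau$ time units of input and output and are reset at prescribed times, whose gaps have upper limit $\Delta$. Their dynamics and resets are $C^\infty$, their readout is continuous, and they have no finite escape for any data. The plants are smooth $n$-dimensional triangular systems with known growth bounds, whose couplings are simultaneously nonzero at arbitrarily late times. We show that the least observer order is, in the worst case, $(n-1)\Delta/\tau+O(n)$. Without delay, or without switching, no finite order suffices, even for a planar polynomial system with strictly positive coupling and initial states in a known ball.

**Index Terms:** observer design, triangular systems, delay, switching, lower bounds.

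## I. Introduction

Much of nonlinear observer theory concerns triangular systems
$$
\begin{aligned}
\dot x_i&=f_i(t,x_1,\dots,x_i,u)+a_i(t,x_1,u)x_{i+1},\quad i=1,\dots,n-1,\\
\dot x_n&=f_n(t,x_1,\dots,x_n,u),\qquad y=x_1,
\end{aligned}\tag{1.1}
$$
with $n\ge2$, input $u\in\mathbb R^p$ and output $y$. High-gain designs apply when the couplings $a_i$ stay away from zero [4]. Boskos and Tsinias [3] treated couplings that are nonzero almost everywhere. Theodosis, Boskos and Tsinias [8] required only that all couplings be nonzero at one unknown instant in each interval of a known partition of time. Their observer uses an arbitrarily small delay $\tau$. It also uses switching, unless the initial state lies in a known ball.

The gains in [8] are computed outside the observer's differential equation, by locating an interval on which the couplings do not vanish and dividing by them. We ask what remains possible when the whole device, including its gains, must be smooth and finite-dimensional apart from a buffer of recent data. We prove that neither the delay nor the switching can then be removed, and we determine, up to an additive $2n+1$, the worst-case order needed for a given delay and switching schedule.

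Section II defines the class of observers and states the main result (Proposition 2.1). Section III gives a dimension bound for smooth recursions and a reconstruction result (Propositions 3.1 and 3.2). The main result is derived from these in Section IV. Two technical lemmas are proved in the Appendix.

## II. Notations, Definitions and Main Result

### A. Notations

We write $|\cdot|$ for Euclidean and induced norms. The singular values of a matrix $J$ are $\sigma_1(J)\ge\sigma_2(J)\ge\cdots$, continued by zeros. Balls are closed and have positive radius, and $B_R$ is the ball of radius $R$ about zero. The $K$-jet of a map at a point is its Taylor polynomial of degree $K$. For a vector field $\delta$, the derivative of $f$ along $\delta$ is $\delta f$. Throughout,
$$s:=n-1,\qquad \xi:=(x_2,\dots,x_n),\qquad w:=(u,y).$$
Given $\tau\ge0$, the window $w_t\in C^0([-\tau,0];\mathbb R^{p+1})$ is $w(t+\cdot)$. A map of time, a vector and a window is *smooth* if its directional derivatives of every order $k\ge0$ with respect to the last two arguments exist and are jointly continuous in all arguments and directions. This allows point delays and integrals over the window. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

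### B. Definitions and Main Result

We assume that $f_i$ and $a_i$ are $C^\infty$ and that the initial time is zero. A set of *admissible* solutions with continuous inputs is given, and it satisfies:

**H1.** There is a known function $\beta$, nondecreasing in each argument, such that every admissible solution exists for all $t\ge0$ and obeys $|x(t)|+|u(t)|\le\beta(t,|x(0)|)$.

**H2.** Along every admissible solution there are arbitrarily large times $t$ at which
$$a_i(t,y(t),u(t))\ne0,\qquad i=1,\dots,n-1.\tag{2.1}$$

**Definition 2.1.** A *schedule* is a sequence $\tau\le t_1<t_2<\cdots$, fixed in advance, which is finite or tends to infinity. Put $\Delta:=\limsup_m(t_{m+1}-t_m)$. For a finite schedule, put $\Delta:=\infty$ and let the last interval be unbounded.

**Definition 2.2.** A *smooth estimator* of order $N$, with delay $\tau$ and schedule $(t_m)$, is a system with state $z\in\mathbb R^N$ of the form
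$$
\begin{aligned}
\dot z&=G_m(t,z,w_t),\qquad \hat x=H_m(t,z,w_t),\qquad t\in[t_m,t_{m+1}),\\
z(t_m)&=\mathcal R_m(z(t_m^-),w_{t_m}),\qquad z(t_1^-):=0.
\end{aligned}\tag{2.2}
$$
The maps $G_m$, defined on the closed time intervals, and $\mathcal R_m$ are smooth, and the maps $H_m$ are continuous. The solution must exist for all $t\ge t_1$ for every continuous signal $w$. The estimator is a *smooth observer* if, for some fixed lag $\ell\ge0$, we have $\hat x(t)-x(t-\ell)\to0$ along every admissible solution.

Thus $\tau=0$ means no delay, and a schedule consisting of $t_1$ alone means no switching. No convergence rate, robustness or bound on the gains is required.

The lower bound concerns two time-invariant systems with input $u=(u_1,v)$ and output $y=x_1$. The first is planar:
$$\dot x_1=u_1x_2,\qquad \dot x_2=x_2-x_2^3+v.\tag{2.3}$$
The second is defined for every $n\ge2$, with $v=(v_0,\dots,v_n)$:
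$$
\begin{aligned}
\dot x_1&=u_1x_2,\qquad \dot x_i=x_i+x_{i+1}\quad(2\le i<n),\\
\dot x_n&=x_n+v_0\sin(v_1+v_2x_2+\dots+v_nx_n).
\end{aligned}\tag{2.4}
$$
Let $\mathcal U_+$ be the set of $C^\infty$ inputs with all components in $[-1,1]$ and $u_1(t)>0$ for all $t\ge0$. With these inputs both systems satisfy H1, and (2.1) holds at every instant.

**Proposition 2.1.**

(i) *Consider (2.3), with $n=2$, or (2.4). Let a smooth estimator be given for which $\tau=0$, or $\Delta=\infty$, or*
$$N<(n-1)\lceil\Delta/\tau\rceil-1.\tag{2.5}$$
*Then for every $R>0$ and $\ell\ge0$ there are $x(0)\in B_R$ and $u\in\mathcal U_+$ such that*
$$\limsup_{t\to\infty}|\hat x(t)-x(t-\ell)|\ge\tfrac12 .$$

(ii) *Let (1.1) be $C^\infty$ and satisfy H1 and H2. For every $\tau>0$ and every schedule with $\Delta<\infty$, there is a smooth observer of order*
$$N=(n-1)\big(\lfloor\Delta/\tau\rfloor+2\big)+2\tag{2.6}$$
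*such that, along each admissible solution, $\hat x(t)=x(t)$ for all sufficiently large $t$.*

**Example 2.1.** Consider (2.3) with inputs in $\mathcal U_+$ and $x(0)\in B_1$. For $t_m=m$ and $\tau=10^{-3}$, the least order of a smooth observer lies between $999$ and $1004$. Without switching there is none, however long the delay.

Smoothness cannot be replaced here by local Lipschitz continuity. Since $|x_2|\le2$, take a compactly supported $C^\infty$ function $f$ equal to $\xi-\xi^3$ on $[-2,2]$. The map $F(r,\zeta):=rf(\zeta/r)$, with $F(0,\cdot):=0$, is Lipschitz. The system
$$\dot b=u_1,\qquad \dot z=F(b^2/2,\,z+by)+b^2v/2-u_1y,\qquad b(0)=z(0)=0,$$
has the unique solution $z=b^2x_2/2-by$. Hence $(z+by)/\max\{b^2/2,e^{-t}\}$ eventually equals $x_2$.

### C. Comparison with Previous Works

Systems (2.3) and (2.4) satisfy the hypotheses of [8] for every partition of time. The main result of [8] therefore gives observers without switching on bounded sets of initial states, and switching observers with gaps of at least one, in both cases for arbitrarily small $\tau$. There is no contradiction, because [8] does not require the gains to be generated as in (2.2). Statement (i) shows that no redesign can meet that requirement in the first case. In the second, the order must grow at least like $(n-1)/\tau$.

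For smooth plants, statement (ii) also improves on [8]: it needs no known partition and recovers the current state exactly. It borrows from [3], [8] the use of growing trial bounds on the initial state. Resetting a copy of the plant to a reconstructed state is the principle of the hybrid observers in [6], [10], and least-squares reconstruction on a window is familiar from [7].

Observability alone suffices for finite-dimensional observers of state-affine systems [11]. System (2.3) shows that, within class (2.2), one cubic term changes this. The general observers of [1] have finite-dimensional dynamics, but their readout may depend on the entire past of the input. The distinction between smooth and continuous observers is studied in [12].

The closest negative result known to us is the nonexistence of finite-dimensional filters for the cubic sensor [5], from which we take the idea of opposing an infinite-dimensional family of vector fields to a finite-dimensional filter. That result concerns exact conditional statistics of a noisy system. Here the data determine the state, and only asymptotic convergence is requested. Our comparison of displacements at small scales was suggested by Thurston's stability theorem [9], and the accumulation of unusable memory parallels reversible computation [2]. We know of no earlier lower bound relating observer order, delay and switching.

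## III. Preliminary Results

Let $D,s,L$ be positive integers and put $K:=D+D^2$. Let $\theta=(q_0,\dots,q_L)$, with vector blocks $q_i$, range over a ball $\Theta$, and let $\varepsilon\in[0,\varepsilon_0]$, where $\varepsilon_0>0$. Consider
$$
\begin{aligned}
Z_0&=Z_0(q_0,\varepsilon)\in\mathbb R^D,& Z_i&=\Psi_i(Z_{i-1},q_i),\\
X_0&=X_0(q_0)\in\mathbb R^s,& X_i&=\Gamma_i(X_{i-1},q_i),\qquad i=1,\dots,L,
\end{aligned}\tag{3.1}
$$
where all maps are $C^\infty$ near the compact sets on which they are evaluated. Later, $Z_i$ will be the observer's memory and $X_i$ the hidden state. A $C^\infty$ vector field $\delta$ on a ball of parameters is *blind* for a pair $(Z,X)$ if $\delta Z=0$ and $\delta X\neq0$ at every point.

**Hypothesis 3.1.** The following hold at all points occurring in (3.1).

**A1.** For $\varepsilon=0$, the pair $(Z_0,X_0)$ has a blind field $\delta_0$ in the variables $q_0$.

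**A2.** For every $i$, the matrix $\partial_X\Gamma_i$ is invertible. Moreover, every $K$-jet at $X_{i-1}$ of a map $\mathbb R^s\to\mathbb R^s$ is the jet of $\partial_q\Gamma_i(\cdot,q_i)c$ for some constant vector $c$.

**A3.** For $i\ge2$, the matrix $\partial_Z\Psi_i$ is invertible.

**Proposition 3.1.** *Assume Hypothesis 3.1 and $Ls>D$. Then, for some $\varepsilon\in(0,\varepsilon_0]$, the pair $(Z_L,X_L)$ has a blind field on a ball contained in $\Theta$.*

Informally, a weak excitation records the state at a very small scale, where a smooth map is almost affine. A nonlinear update therefore cannot be performed in place. Its result must be written in $s$ new directions, at a smaller scale still, and invertibility prevents the old directions from being freed.

**Proposition 3.2.** *Let (1.1) be $C^\infty$, let $I=[t',t'']$ with $t'<t''$, and let $\beta_0>0$. There are $C^\infty$ maps $\rho(w)\in[0,1]$, $\Xi(w)\in\mathbb R^s$ and $\Phi(\eta,w)\in\mathbb R^s$, defined for all $w\in C^0(I;\mathbb R^{p+1})$ and $\eta\in\mathbb R^s$ and bounded together with each derivative, with the following property. Along every solution with continuous input and $|x|,|u|\le\beta_0$ on $I$,*
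$$\Xi(w)=\rho(w)\xi(t'),\qquad \Phi(\xi(t'),w)=\xi(t''),\tag{3.2}$$
*and $\rho(w)>0$ if (2.1) holds at some instant of $I$.*

Proposition 3.1 rests on two lemmas. The first is a consequence of the Landau–Kolmogorov inequalities. The second is a standard property of orthogonalization with pivoting.

**Lemma 3.1.** *Let $\mathcal F$ be a finite set of $C^\infty$ functions on $\Theta\times[0,\varepsilon_0]$, and let $k\ge1$. There is a constant $C$ such that, for every $\varepsilon$, some ball in $\Theta$ has the following property. On it, each $f\in\mathcal F$ vanishes identically or nowhere, and*
$$|\partial_\theta^\alpha f|\le C|f|^{1-1/k}\qquad\text{for }|\alpha|\le k.$$

**Lemma 3.2.** *The rows of a matrix $J$ can be ordered so that the following holds for $0\le d\le\operatorname{rank}J$. If $J_{[d]}$ consists of the first $d$ rows and $\Pi_d$ is the orthogonal projection onto their common kernel, with $\Pi_0$ the identity, then*
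$$|J\Pi_d|\le C\sigma_{d+1}(J),\qquad \sigma_d(J_{[d]})\ge\sigma_d(J)/C\quad(d\ge1).$$
*The constant $C$ depends only on the size of $J$.*

*Proof of Proposition 3.1.* **Choice of base points.** Put $J_i:=\partial_\theta Z_i$ and $Y_i:=\partial_\theta X_i$. Let $\mathcal F_k$ consist of the integer polynomials in the entries of all these matrices whose degree and coefficients are at most $k$ in modulus. Let $C_k$ be the constant of Lemma 3.1, and choose $0<\varepsilon_k\le\min\{\varepsilon_0,2^{-k},C_k^{-k}\}$. For $\varepsilon=\varepsilon_k$ the lemma gives a ball $\Theta_k$, whose centre we call $\theta_k$. At $(\theta_k,\varepsilon_k)$,
$$|\partial^\alpha P|\le\varepsilon_k^{-1/k}|P|^{1-1/k},\qquad P\in\mathcal F_k,\ |\alpha|\le k.\tag{3.3}$$

The columns of $J_i$ and $Y_i$ belonging to $q_{i+1},\dots,q_L$ vanish identically. Consequently:

$(*)$ If $\delta$ is a column of the orthogonal projection onto the common kernel of some rows of $J_i$, and $Y_i\delta\not\equiv0$, then $\delta$ has no components along $q_{i+1},\dots,q_L$.

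For large $k$ the set $\mathcal F_k$ contains all minors, so each $J_i$ has constant rank on $\Theta_k$. Suppose that $\ker J_i\not\subset\ker Y_i$ at $\theta_k$, for such a $k$ and some $i$. A suitable column of the projection onto $\ker J_i$ is then blind for $(Z_i,X_i)$ near $\theta_k$. By $(*)$ and A2 it is blind for $(Z_L,X_L)$, and we are done. It remains to derive a contradiction from
$$\ker J_i\subset\ker Y_i\quad\text{at }(\theta_k,\varepsilon_k),\quad\text{for all }i\text{ and all large }k.\tag{3.4}$$

**Orders of magnitude.** From now on, functions are defined near $\theta_k$ with $\varepsilon=\varepsilon_k$, and estimates refer to their values at $\theta_k$. A *scale* is a sequence $\mu=(\mu_k)$ with $0<\mu_k\le\varepsilon_k$. Define
$$\operatorname{ord}f:=\liminf_{k\to\infty}\frac{\log|f|}{\log\mu_k},\qquad \operatorname{ord}0:=\infty .$$
Thus $\operatorname{ord}f\ge c$ means $|f|\le\mu^{c-o(1)}$. Call $f$ a *unit* if $|f|=\mu^{o(1)}$. A unit for one scale is a unit for every smaller scale.

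Call $f$ *tame* if $f=P/Q$, where $P,Q$ are integer polynomials, independent of $k$, in the entries of the $J_i$ and $Y_i$, and $|Q|$ is at least a fixed power of $\mu$ for large $k$. Sums and products of tame functions are tame. So are quotients whose denominator is at least a fixed power of $\mu$ in modulus. For tame $f$,
$$\operatorname{ord}\partial^\alpha f\ge\operatorname{ord}f\qquad\text{for every }\alpha.\tag{3.5}$$
Indeed, if $|P|\le\mu^c|Q|$, then (3.3) gives
$$|\partial^\alpha P|\le\mu^{-1/k}(\mu^c|Q|)^{1-1/k}\le\mu^{c-o(1)}|Q|.$$
Likewise $|\partial^\alpha Q|\le\mu^{-o(1)}|Q|$, and the quotient rule yields (3.5).

We pass to subsequences finitely many times, so that all selections of rows and columns below are independent of $k$, and so that $\log\sigma/\log\mu$ converges in $[0,\infty]$ for each singular value $\sigma$ under consideration.

**Claim (Induction Hypothesis).** *For each $i=0,\dots,L$ there are a scale $\mu$ and vector fields $\delta$ near the points $\theta_k$, without components along $q_{i+1},\dots,q_L$, such that*
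$$\operatorname{ord}\partial^\alpha\delta\ge0,\qquad \operatorname{ord}\partial^\alpha(\delta Z_i)\ge1\quad\text{for all }\alpha,\qquad |\delta X_i|\text{ is a unit},\tag{3.6}$$
*and, if $i\ge1$, $\sigma_{is}(J_i)\ge\mu$.*

For $i=L$ the claim gives $\operatorname{rank}J_L\ge Ls>D$, which is the required contradiction. For $i=0$, take $\mu_k=\varepsilon_k$ and $\delta=\delta_0$. Since $\delta_0Z_0$ vanishes at $\varepsilon=0$, it is $O(\varepsilon)$ together with each $\theta$-derivative.

**General induction step.** Let $\mu,\delta$ satisfy the claim for $i-1$, and write $J:=J_i$, $Y:=Y_i$. Let $d$ be the number of singular values of $J$ of order at most one. Then
$$d\ge(i-1)s.\tag{3.7}$$
This is trivial for $i=1$. For $i\ge2$, the columns of $J$ belonging to $q_0,\dots,q_{i-1}$ are those of $J_{i-1}$ multiplied by $\partial_Z\Psi_i$. By A3 and compactness, $\sigma_{(i-1)s}(J)\ge\mu/C$, which proves (3.7).

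Order the rows of $J$ by Lemma 3.2, and put
$$J^+:=J_{[d]}^\top\big(J_{[d]}J_{[d]}^\top\big)^{-1},\qquad \Pi:=\Pi_d=\mathrm{Id}-J^+J_{[d]}.$$
The Gram determinant is at least $(\sigma_d(J)/C)^{2d}$. Hence both matrices are tame and $\operatorname{ord}J^+\ge-1$. If $d=0$, the terms involving $J^+$ are absent. The main point is that
$$\sigma_s(Y\Pi)\text{ is a unit}.\tag{3.8}$$

**Establishment of (3.8).** Suppose that only $d'<s$ singular values of $Y\Pi$ are units, so that the others have positive order. Apply Lemma 3.2 to $(Y\Pi)^\top$ with $d'$ rows. The resulting projection of $\mathbb R^s$ is tame and nonzero. One of its columns $\kappa$ satisfies $s^{-1/2}\le|\kappa|\le1$ and $\operatorname{ord}(\kappa^\top Y\Pi)>0$. Let $\lambda$ be the row $\kappa^\top YJ^+$, completed by zeros to length $D$. Then, identically near $\theta_k$,
$$\kappa^\top Y=\lambda J+\kappa^\top Y\Pi .$$
Keeping only the columns belonging to $q_i$, we obtain
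$$\kappa^\top g=\lambda V+e,\qquad g:=\partial_q\Gamma_i(X_{i-1},q_i),\quad V:=\partial_q\Psi_i(Z_{i-1},q_i),\tag{3.9}$$
with $\lambda$ and $e$ tame. By (3.5) and (3.6), $\operatorname{ord}\delta^l\lambda\ge-1$ and $\operatorname{ord}\delta^le>0$ for all $l\ge0$.

Since $\delta q_i=0$ and $\operatorname{ord}\delta^lZ_{i-1}\ge1$ for $l\ge1$, the chain rule gives
$$\delta^lV=\sum_{j=1}^D\big(\delta^lZ_{i-1}^j\big)\,\partial_{Z^j}V+(\text{terms of order}\ge2),\qquad l\ge1.$$
Let $W$ be the span of the rows of $V,\partial_{Z^1}V,\dots,\partial_{Z^D}V$ at $\theta_k$. Then $\dim W\le D+D^2=K$. Applying Leibniz's rule to (3.9), we find
$$\delta^l(\kappa^\top g)=(\text{a row in }W)+(\text{a row of positive order}),\qquad l=0,\dots,K.\tag{3.10}$$

Let $X^*,\kappa^*,\nu$ be the values at $\theta_k$ of $X_{i-1}$, $\kappa$ and $\delta X_{i-1}/|\delta X_{i-1}|$. By A2 and compactness, there are vectors $c_0,\dots,c_K$, bounded uniformly in $k$, such that $\partial_q\Gamma_i(\cdot,q_i)c_m$ has at $X^*$ the $K$-jet $\langle\nu,\cdot-X^*\rangle^m\kappa^*$. Here $q_i$ takes its value at $\theta_k$, which it keeps along the integral curve of $\delta$. Hence, at $\theta_k$,
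$$\Omega_{lm}:=\delta^l(\kappa^\top g)\,c_m=\delta^l\Big(\langle\kappa,\kappa^*\rangle\,\langle\nu,X_{i-1}-X^*\rangle^m\Big),\qquad 0\le l,m\le K.$$
The matrix $\Omega$ is triangular, with diagonal entries $m!\,|\kappa^*|^2|\delta X_{i-1}|^m$. So $\det\Omega$ is a unit. On the other hand, the entries of $\Omega$ have nonnegative order, and by (3.10) this $(K+1)\times(K+1)$ matrix differs from one of rank at most $K$ by a matrix of positive order. So $\operatorname{ord}\det\Omega>0$. This contradiction proves (3.8).

**Construction of the next scale and field.** By (3.8), $Y$ maps the range of $\Pi$ onto $\mathbb R^s$. This range has codimension $d$ and contains $\ker J$, on which $Y$ vanishes by (3.4). Therefore $\operatorname{rank}J\ge d+s$. Put
$$\tilde\mu:=\sigma_{d+s}(J),\qquad\tilde\Pi:=\Pi_{d+s-1}.$$
By the definition of $d$, we have $0<\tilde\mu\le\mu$ for large $k$, so $\tilde\mu$ is a scale. By Lemma 3.2, $\tilde\Pi$ is tame for this scale and $|J\tilde\Pi|\le C\tilde\mu$.

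Since $\Pi-\tilde\Pi$ has rank $s-1$, we have $|Y\tilde\Pi|\ge\sigma_s(Y\Pi)$. Thus $|Y\tilde\delta|$ is a unit for some column $\tilde\delta$ of $\tilde\Pi$. Applying (3.5) to $\tilde\delta$ and $J\tilde\delta$ gives (3.6) for $\tilde\mu$ and $\tilde\delta$. By $(*)$, $\tilde\delta$ has no components along $q_{i+1},\dots,q_L$, and (3.7) gives $\sigma_{is}(J)\ge\tilde\mu$. The claim and the proposition follow. ∎

*Proof of Proposition 3.2.* Let $\operatorname{sat}$ be a compactly supported $C^\infty$ function equal to the identity on $[-\beta_0-1,\beta_0+1]$, acting componentwise on vectors. Obtain $\tilde f_i,\tilde a_i$ from $f_i,a_i$ by applying it to every argument except $t$. The truncated system is still triangular. Write its last $s$ equations, with $x_1$ replaced by $y$, as
$$\dot\xi=\tilde F(t,\xi,w(t)).\tag{3.11}$$
Let $\varphi(t;\eta,w)$ be the solution starting from $\eta$ at $t'$. It is $C^\infty$ in $(\eta,w)$. By Gronwall's inequality, it and each of its derivatives are bounded for bounded $\eta$, uniformly in $w$. Set $\Phi(\eta,w):=\varphi(t'';\operatorname{sat}\eta,w)$. For $\eta\in B:=B_{\beta_0+1}$, define
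$$E(\eta,w):=\int_I\Big(\operatorname{sat}y(t)-\operatorname{sat}y(t')-\int_{t'}^t(\tilde f_1+\tilde a_1\varphi_1)\Big)^2dt .$$
Along any solution as in the statement, $E(\xi(t'),w)=0$.

Let $w^*$ come from such a solution for which (2.1) holds at some instant, hence on a subinterval. If $E(\eta,w^*)=0$, then $(y,\varphi)$ solves the truncated system. On the subinterval, the $i$th equation determines $x_{i+1}$ from the functions $x_1,\dots,x_i$. So $\varphi=\xi$ there, and $\eta=\xi(t')$. The same argument for the variational equation shows that the Hessian of $E(\cdot,w^*)$ at this unique zero is positive definite.

The functions $E(\cdot,w)$ form a bounded subset of $C^3(B)$. Within this set, $L^2$ convergence implies $C^2$ convergence, by the Arzelà–Ascoli theorem. Put
$$d^*(w):=\int_B\big(E(\eta,w)-E(\eta,w^*)\big)^2d\eta .$$
There is then $c>0$ such that, whenever $d^*(w)<3c$, the function $E(\cdot,w)$ has a unique minimizer $\eta^*(w)$ on $B$, which is interior and has a uniformly positive definite Hessian. By the implicit function theorem, $\eta^*$ is $C^\infty$ on this open set, with each derivative bounded.

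Set $\rho^*:=1-\chi(d^*/c)$ and $\Xi^*:=\rho^*\eta^*$, extended by zero. These maps are $C^\infty$ with each derivative bounded, and $\rho^*(w^*)=1$. They satisfy the first identity of (3.2) along every solution as in the statement, because a zero of $E(\cdot,w)$ is a minimizer.

Since $C^0(I)$ is separable, countably many such pairs $(\rho_j,\Xi_j)$ suffice for the open sets $\{\rho_j>0\}$ to cover all the signals $w^*$. Multiply the $j$th pair by a positive constant so that its derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. The sum of these pairs is the required $(\rho,\Xi)$. ∎

## IV. Proof of Proposition 2.1

### Proof of statement (i)

Put $D:=N+1$. In each of the three cases there is an integer $L$ with $Ls>D$ such that arbitrarily late intervals of length greater than $(L-1)\tau$ contain no switching time. Under (2.5), take $L=\lceil\Delta/\tau\rceil$.

In both systems the equation for $\xi$ involves only $\xi$ and $v$. By a *pulse* we mean a $C^\infty$ input $v$ with compact support and with all components of modulus less than one.

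**Claim 1.** *Both systems have the following properties.*

**P1.** *Given $\xi^*$, $K$ and $0<h\le T$, there is a smooth family of pulses $v(t,q)$, with $q$ near zero and supports in a fixed compact subset of $(0,h)$, whose time-$T$ flow $\Gamma(\xi,q)$ satisfies A2 at $(\xi^*,0)$.*

**P2.** *Given two distinct initial values of $\xi$, some pulse supported in $(0,\infty)$ keeps the two solutions more than one apart for all large times.*

*Proof of Claim 1.* Flows have invertible Jacobians, so in P1 only the condition on jets needs proof.

**System (2.4).** Here $\dot\xi=A\xi+e_sv_0\sin(v_1+\langle\bar v,\xi\rangle)$, where $\bar v=(v_2,\dots,v_n)$, $e_s$ is the last basis vector, and $(A,e_s)$ is controllable. The first variation of $\Gamma$ about $v_0=0$ due to an impulse in $v_0$ at time $t$ is
$$\xi\mapsto e^{A(T-t)}e_s\sin\big(v_1+\langle\bar v,e^{At}\xi\rangle\big).$$
Consider the span of the $K$-jets of these maps at $\xi^*$, for $t\in(0,h)$ and small $(v_1,\bar v)$. Being closed, it contains their derivatives with respect to $(v_1,\bar v)$ at zero. It therefore contains the jet of $e^{A(T-t)}e_sP(\xi)$ for every polynomial $P$. By controllability it contains all jets.

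Choose a basis among the original jets, with distinct times after a small perturbation. Let $(v_1,\bar v)(t)$ be fixed pulses taking the chosen values at those times. Let $v_0$ be the linear combination, with coefficient vector $q$, of narrow nonnegative bumps of unit integral at those times. For sufficiently narrow bumps, P1 holds. Property P2 holds with $v=0$, because all eigenvalues of $A$ equal one.

**System (2.3).** The unforced flow is $\varphi_t(\xi)=e^t\xi(1+\eta\xi^2)^{-1/2}$, with $\eta=e^{2t}-1$. The variation due to an impulse at time $t$ is
$$\varphi_T'(\xi)/\varphi_t'(\xi)=\varphi_T'(\xi)\,e^{-t}(1+\eta\xi^2)^{3/2}.$$
Dropping the factor $e^{-t}$ and differentiating at $\eta=0^+$, we see that the span of these jets contains the jet of $\varphi_T'(\xi)\xi^{2l}$ for every $l\ge0$. If $\xi^*\neq0$, then $\xi^2$ is a local coordinate and all jets are obtained. We conclude with narrow bumps as before. If $\xi^*=0$, first apply a fixed nonnegative, nonzero pulse in $(0,h/2)$. This moves the state off zero by a local diffeomorphism, which acts bijectively on jets.

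For P2, note that $\xi-\xi^3>-0.4$ for $\xi\le0$. Take a long nonnegative pulse with a plateau of height $0.9$. It takes the midpoint of the two initial values to a positive number, and its negative takes the midpoint to a negative number. Some intermediate multiple takes it to zero. The two solutions then have opposite signs and tend to $1$ and $-1$. ∎

**Construction of the input.** Fix $x_1(0)=0$. A *stage* consists of times $S$ and $T_+$, a finite set $\mathcal E$ of times not exceeding $S$, and a ball $\Theta$ of parameters $\theta$, whose first block is $\xi(0)\in B_R$. It also includes $C^\infty$ inputs $u_1(t)\ge0$ and $v(t,\theta)$, with components of modulus less than one. We require that:

(a) all inputs vanish for $t\ge S-\tau$, and $u_1$ is positive exactly on $[0,T_+)$;

(b) the pair $Z=(z(S),y(S))$, $X=\xi(S)$ has a blind field on $\Theta$;

(c) $|\hat x(t)-x(t-\ell)|>1/2$ for all $t\in\mathcal E$ and $\theta\in\Theta$.

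By Definition 2.2, $z$ exists and depends smoothly on the parameters of any smooth family of data. For the first stage take $S=t_1$, $T_+=0$, $\mathcal E=\emptyset$, $\Theta=B_R$ and zero inputs. Then $Z$ is constant and $X$ is a local diffeomorphism of $\theta$, so (b) holds.

**Claim 2.** *Every stage has a successor in which $S$ and $T_+$ increase by at least one and $\mathcal E$ gains a time $t^*\ge S+1$. The new parameters extend the old ones, and the new ball projects into $\Theta$. The input $v$ is unchanged before the old $S$, and $u_1$ is unchanged before the old $T_+-1$.*

*Proof of Claim 2.* **Forcing an error.** On an integral curve of the blind field, choose two interior points of $\Theta$ with equal $Z$ and different $X$. After time $S$, apply for every $\theta$ the pulse given by P2 for these two values of $X$, keeping $u_1=0$.

The output is constant from time $S-\tau$ on. The two chosen experiments therefore have the same windows and the same estimates from time $S$ on. At a sufficiently large time $t^*\ge S+1$, one of them has error greater than $1/2$. Call its parameter $\theta^*$.

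Choose $S_0\ge t^*+\tau$ so that all inputs vanish after $S_0-\tau$. The pair $(z,y)$ at $S_0$ is a smooth function of its value at $S$, and $\xi$ changes by a local diffeomorphism. So the same field is blind at time $S_0$.

**Adding excitation.** Let $\psi$ be $C^\infty$, positive on $(T_+-1,S_0-\tau)$ and zero elsewhere. Replace $u_1$ by $u_1+\varepsilon\psi$. With $q_0:=\theta$, the maps
$$Z_0:=(z(S_0),y(S_0)),\qquad X_0:=\xi(S_0)$$
satisfy A1, and $X_0$ does not depend on $\varepsilon$.

**Restoring blindness.** Choose $S_1,\dots,S_L$ with $S_i-S_{i-1}>\tau$ and with no switching time in $[S_1,S_L]$. Successively for $i=1,\dots,L$, append at time $S_{i-1}$ the family from P1, with parameter $q_i$, $T=S_i-S_{i-1}$ and $h=T-\tau$. For $\xi^*$ take the value of $\xi(S_{i-1})$ at $(\theta^*,0,\dots,0)$. Put $Z_i:=(z(S_i),y(S_i))$ and $X_i:=\xi(S_i)$.

For $t\in[S_{i-1},S_i]$, the window $w_t$ is determined by $q_i$ and the constant output. Hence these maps have the form (3.1). For $i\ge2$, the map $\Psi_i$ keeps $y$ fixed and acts on $z$ by a flow without resets, so A3 holds.

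Take a small ball about $(\theta^*,0,\dots,0)$, projecting into $\Theta$, and a small $\varepsilon_0>0$. By continuity, A2, the bounds on the inputs, and (c) for $\mathcal E\cup\{t^*\}$ hold throughout. Proposition 3.1 supplies $\varepsilon\in(0,\varepsilon_0]$ and a smaller ball on which (b) holds at $S_L$. This is the new stage, with $S:=S_L$ and $T_+:=S_0-\tau$. ∎

Apply Claim 2 indefinitely. By compactness and a diagonal argument, there is an infinite parameter sequence whose initial segments lie in the successive balls. On each bounded time interval, its inputs stop changing after finitely many stages. They therefore define an input in $\mathcal U_+$. By (c), the error exceeds $1/2$ at every time $t^*$, and these times tend to infinity. This proves (i). ∎

### Proof of statement (ii)

Put $L:=\lfloor\Delta/\tau\rfloor+1$. Eventually $t_{m+1}-t_m<L\tau$. Keeping the observer at zero until then, we may assume this for all $m$ and take $z(t_1)=0$.

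Divide $[t_m,t_{m+1}]$ into consecutive intervals $I_1,\dots,I_L$ of equal length $h<\tau$. Let $\rho_j,\Xi_j,\Phi_j$ be given by Proposition 3.2 for $I_j$ and $\beta_0=\beta(t_{m+1},m)+1$. By H1, (3.2) holds whenever $m\ge|x(0)|$. We call these periods *valid*.

**Construction of the update maps.** Put $\omega_0(r):=r$. For $j\ge1$, put
$$\omega_j(r):=\exp\big(-1/\omega_{j-1}(r/2)\big)\quad(r>0),\qquad\omega_j(r):=0\quad(r\le0).$$
These functions are $C^\infty$ and nondecreasing, and $0<\omega_j(r)\le r$ for $r>0$. With $w$ restricted to $I_j$, define
$$\Lambda_j(r,\zeta,w):=\omega_j(r+\rho_j)\,\Phi_j\Big(\frac{\zeta+\Xi_j}{\omega_{j-1}(r)+\rho_j},\,w\Big)$$
if $r+\rho_j>0$, and $\Lambda_j:=0$ otherwise.

This map is $C^\infty$. Where $r+\rho_j>0$, the denominator is at least $\nu:=\omega_{j-1}((r+\rho_j)/2)$. This is clear for $j=1$, and for $j\ge2$ it follows by considering $r\ge\rho_j$ and $r<\rho_j$. Near the boundary of this region, each derivative of the second factor is bounded by a power of $1/\nu$. The first factor is $e^{-1/\nu}$, and $\nu\le r+\rho_j$. So every derivative of the product is locally $O((r+\rho_j)^2)$, and the extension by zero is $C^\infty$.

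In a valid period, with $I_j=[t',t'']$ and $r\ge0$, (3.2) gives
$$\zeta=\omega_{j-1}(r)\,\xi(t')\quad\Longrightarrow\quad\Lambda_j(r,\zeta,w)=\omega_j(r+\rho_j)\,\xi(t'').\tag{4.1}$$

**Design of the flow.** The state consists of $\zeta_0,\dots,\zeta_{L-1},\hat\xi\in\mathbb R^s$ and $r,\phi\in\mathbb R$, which gives the order (2.6). The estimate is $\hat x:=(y,\hat\xi)$.

For $j<L$, the window contains $I_j$ during the $\min\{h,\tau-h\}$ time units that follow $I_j$. Let $\psi_j$ and $\bar\psi_j$ be nonnegative bumps of unit integral, supported in the first and second half of that time, respectively. Let $\hat\xi$ obey (3.11), let $\zeta_0$ and $\phi$ be constant, and set
$$\dot\zeta_j=\psi_j(t)\,\Lambda_j(r,\zeta_{j-1},w)\quad(1\le j<L),\qquad \dot r=\sum_{j<L}\bar\psi_j(t)\,\rho_j(w).$$
These equations are smooth in the state and the window, and have no finite escape for any continuous data.

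**Design of the resets.** Choose constants $\gamma_m>0$ recursively so that the maps $g_m:=\gamma_m\omega_L/2$ satisfy
$$g_m\circ\cdots\circ g_l(1/m)\ge1\qquad\text{for all }l\le m.\tag{4.2}$$
Let $\vartheta:\mathbb R\to[0,1]$ be $C^\infty$ and $1$-periodic, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. At $t_{m+1}$, compute from the values before the reset
$$r^*:=\gamma_m\omega_L(r+\rho_L),\qquad \zeta^*:=\gamma_m\Lambda_L(r,\zeta_{L-1},w),$$
and set
$$
\begin{aligned}
(r,\zeta_0)^+&:=(1-\vartheta(\phi))\,(r^*,\zeta^*),&\zeta_j^+&:=0\quad(j\ge1),\\
\hat\xi^+&:=\hat\xi+\chi(2r^*)\big(\zeta^*/r^*-\hat\xi\big),&\phi^+&:=\phi+\tfrac18\big(\chi(r^*)+\vartheta(\phi)\big).
\end{aligned}
$$
The correction of $\hat\xi$ is zero for $r^*\le1/2$, so the reset is smooth. Note that $r\ge0$ at all times. The phase $\phi$ serves to discard information collected before the periods became valid.

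**Establishment of convergence.** We first show that $\phi\to\infty$. Otherwise its nonnegative increments tend to zero, so $\chi(r^*)\to0$ and $\vartheta(\phi)\to0$ along the resets. For large $m$ we then have
$$r(t_{m+1})\ge r^*/2\ge g_m(r(t_m)).$$
By H2, some $\rho_j$ is positive in arbitrarily late valid periods, so $r(t_l)>0$ for arbitrarily large $l$. By (4.2), $r^*\ge2$ for all large $m$. This contradicts $\chi(r^*)\to0$.

Since its increments are at most $1/4$, the phase visits and leaves every interval $[k,k+\frac14]$ and $[k+\frac12,k+\frac34]$, $k\in\mathbb N$. Hence $\vartheta(\phi)=1$ at some reset after which all periods are valid. There $(r,\zeta_0)^+=(0,0)$, so $\zeta_0=r\xi$. Applying (4.1) for $j=1,\dots,L$ in each subsequent period, we obtain $\zeta^*=r^*\xi$ and $\zeta_0^+=r^+\xi$ at every later reset.

At one of these resets the phase leaves an interval $[k,k+\frac14]$. There $\vartheta(\phi)=0$, so $\chi(r^*)>0$. Thus $r^*>1$ and $\hat\xi^+=\xi$. Both the flow and the later resets preserve this equality, which proves (ii). ∎

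## V. Conclusions

For smooth observers with a finite data window and prescribed switching times, the delay and the switching used in [8] are each necessary in the worst case. Together they suffice for every smooth triangular system satisfying H1 and H2, and the worst-case order is $(n-1)\Delta/\tau+O(n)$.

The upper bound is an existence result for exact data, and no robustness to noise is claimed. The lower bound does not cover data-dependent switching times, delays in the observer's own state, or observers that may escape when excitation is absent. It fails for locally Lipschitz observers by Example 2.1. Whether it holds for $C^1$ observers is left open.

## Appendix

*Proof of Lemma 3.1.* Put $m:=k^2$. All constants below are independent of $\varepsilon$. On a ball of radius $r$ in $\Theta$, Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
$$\sup|\partial^\alpha f|\le Cr^{-|\alpha|}\big(\sup|f|+r^m\big),\qquad f\in\mathcal F,\ |\alpha|\le m.\tag{A.1}$$
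We treat the functions one at a time, shrinking the ball. Let $M$ be the largest supremum, on the current ball, of the modulus of an untreated function. We maintain that the radius is at least $cM^{1/m}$, where $c>0$ may decrease at each of the finitely many steps. This holds initially because the functions are bounded.

If $M=0$, the remaining functions vanish identically and we stop. Otherwise, choose an untreated $f$ and a point where $|f|=M$. Pass to a sub-ball of radius $cM^{1/m}$ containing this point. By (A.1), $|\partial^\alpha f|\le CM^{1-|\alpha|/m}$ there.

The gradient bound gives $|f|\ge M/2$ on a further sub-ball, of radius $c'M^{1/m}$, containing the same point. On this ball $f$ has no zero, and the required estimate holds because $|\alpha|/m\le1/k$ and $f$ is bounded. The next value of $M$ is no larger, so the condition on the radius persists. ∎

*Proof of Lemma 3.2.* Choose each row in turn at the largest distance from the span of the preceding ones. Call these distances $\pi_1\ge\pi_2\ge\cdots$, continued by zeros. Every row of $J\Pi_d$ has norm at most $\pi_{d+1}$, and $J-J\Pi_d$ has rank at most $d$. Hence
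$$\sigma_{d+1}(J)\le|J\Pi_d|\le C\pi_{d+1}.$$
Gram–Schmidt orthogonalization gives $J_{[d]}=U\operatorname{diag}(\pi_1,\dots,\pi_d)\,O$, where $O$ has orthonormal rows and $U$ is lower triangular with unit diagonal. By the choice of rows, the entries of $U$ have modulus at most one, so $|U^{-1}|\le C$. Therefore
$$\sigma_d(J)\ge\sigma_d(J_{[d]})\ge\pi_d/C.$$
The two displayed estimates give both assertions. ∎
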